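# The Exact Sample Complexity of Group DRO, With and Without Group-Level Distributional Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Konti et al. (2025) place a Wasserstein ball of radius $\epsilon_g$ around each of $G$ groups and train against the worst mixture. Their algorithm replaces the balls by a fixed transport penalty. We ask what this second layer of robustness costs. With fixed penalties it costs accuracy: the best choice of penalties can lose a factor $2$ in robust risk, and the best shared penalty a factor $1+\epsilon_{\max}/\epsilon_{\min}$. Both factors are tight. Once penalties may depend on the data, it costs at most a constant factor in samples. For bounded, convex, Lipschitz losses in dimension $d$, the worst-case number of samples needed for excess robust risk $\delta$ is

$$\Theta\!\left(\frac{G\,\log\big(1+\min\{G,\,d,\,1/\delta\}\big)}{\delta^2}\right)$$

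for every choice of radii, with universal constants. This is new even for classical Group DRO, where the known bounds were $\Omega(G/\delta^2)$ and $O(G\log G/\delta^2)$. Neither of them is tight in general.

## 1 Introduction

Training data often come from several sources, such as hospitals or demographic groups, and a model with small average loss can serve one of them badly. Group distributionally robust optimization (Group DRO) therefore minimizes the largest group risk (Sagawa et al., 2020). Wasserstein DRO protects against a different failure, a shift of a single distribution (Sinha et al., 2018; Blanchet and Murthy, 2019). Konti et al. (2025) combine the two by giving every group its own Wasserstein ball. Related ambiguity sets appear in Jo et al. (2025) and Liu et al. (2026).

This construction raises a basic question: *is it harder to learn against $G$ balls than against $G$ distributions?* There are two reasons to suspect so. First, the algorithm of Konti et al. freezes the Lagrange multiplier of the transport constraint, and their guarantee concerns stationary points of the resulting penalized objective. A well-chosen multiplier is exact for one group, but that argument does not survive a maximum over groups. Second, one could learn the multipliers by stochastic gradient descent, as Blanchet et al. (2022) do for one ball. The standard Lipschitz analysis of that approach deteriorates as the radii shrink.

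The baseline for the comparison is not known exactly either. For convex Group DRO with samples drawn on demand, $O(G\log G/\delta^2)$ samples suffice (Haghtalab et al., 2022; Soma et al., 2022; Zhang et al., 2023) and $\Omega(G/\delta^2)$ are necessary (Soma et al., 2022). This gap remains in recent work (Bai et al., 2026). Soma et al. remove the logarithm only for a weaker error criterion, and Nguyen et al. (2024) improve the rate under a sparsity assumption. For finite hypothesis classes whose size grows with $G$, a logarithm is known to be necessary (Blum et al., 2017; Haghtalab et al., 2022).

We settle both the question and the baseline. We first find the exact price of frozen penalties. We then give a multiplicative penalty update that attains $O(G\log G/\delta^2)$ for all radii and costs. Next, we replace $\log G$ by $\log\min\{d,1/\delta\}$ when there are many groups. The main tool is a method that finds a nearly worst group at $s$ adaptively chosen models for only $\log s$ times the cost of one model. Finally, we prove a matching lower bound.

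Section 2 defines the problem, Section 3 presents the algorithms, and Section 4 states the sample complexity. Sections 5 and 6 discuss the results and conclude. All proofs are in the Appendix.

## 2 Problem Setup

### 2.1 Uncertainty Across and Within Groups

Let $P_1,\dots,P_G$ be distributions on a space $\mathcal Z$. For a transport cost $c$, let $W_c(P,Q)$ be the least expected cost of a coupling of $P$ and $Q$. Given radii $\epsilon_g\ge0$, define

$$R_g(\theta)=\sup_{Q:\,W_c(P_g,Q)\le\epsilon_g}\mathbb E_{z\sim Q}\,\ell(\theta,z),\qquad U(\theta)=\max_gR_g(\theta).$$

Thus $U$ is the worst risk over all mixtures of members of the $G$ balls. We write $\theta^*$ for a minimizer of $U$ over $\Theta$, and $U^*=U(\theta^*)$. Taking each $P_g$ to be an empirical distribution gives the problem of Konti et al. Taking all radii to be zero gives classical Group DRO.

**Assumption 2.1.** The space $\mathcal Z$ is compact metric. The cost $c\ge0$ is continuous and vanishes exactly on the diagonal. The set $\Theta\subset\mathbb R^d$ is compact and convex, with Euclidean diameter at most $1$. The loss $\ell:\Theta\times\mathcal Z\to[0,1]$ is continuous, and it is convex and $1$-Lipschitz in $\theta$.

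We assume no quantitative relation between $\ell$ and $c$. In particular, a cheap perturbation may change the loss by a constant.

### 2.2 Sampling Model

The learner knows $\ell$, $c$, $\Theta$ and the radii. At each step it chooses a group, possibly using all earlier observations, and receives an independent sample from that group.

**Definition 1.** The *sample complexity* $N_\epsilon(G,d,\delta)$ is the least $N$ for which some learner uses at most $N$ samples and, on every instance with radii $\epsilon$ satisfying Assumption 2.1, outputs $\hat\theta\in\Theta$ with $U(\hat\theta)\le U^*+\delta$ with probability at least $2/3$.

All unspecified constants below are universal.

## 3 Methodology

### 3.1 The Price of the Lagrangian Relaxation

For $\gamma\ge0$, put

$$\ell_\gamma(\theta,z)=\max_{z'}\{\ell(\theta,z')-\gamma c(z,z')\},\qquad F_g(\theta,\gamma)=\mathbb E_{z\sim P_g}\ell_\gamma(\theta,z).$$

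Both take values in $[0,1]$ and are nonincreasing in $\gamma$.

**Proposition 3.1** (Blanchet and Murthy, 2019; Sinha et al., 2018, Proposition 1). *If $\epsilon_g>0$, then*

$$R_g(\theta)=\min_{\gamma\ge0}\{F_g(\theta,\gamma)+\gamma\epsilon_g\}.\tag{1}$$

The minimum is attained because the objective is continuous and coercive. When $\epsilon_g=0$, (1) holds with an infimum, since $\ell_\gamma\downarrow\ell$.

The algorithm of Konti et al. addresses

$$\min_\theta\max_gF_g(\theta,\gamma_g)\tag{2}$$

with all $\gamma_g$ equal, and they tune the common value by a sweep. The next result describes the best that tuning can achieve.

**Theorem 3.1.** *Let all radii be positive, and let $\kappa=\epsilon_{\max}/\epsilon_{\min}$.*

*(a) For some penalty vector, every solution of (2) has $U\le2U^*$. For some shared penalty, every solution has $U\le(1+\kappa)U^*$.*

*(b) For each $\rho<2$, there is an instance with equal radii on which every solution of (2), for every penalty vector, has $U>\rho U^*$. For each $\kappa\ge1$ and $\rho<1+\kappa$, there is an instance with radius ratio $\kappa$ on which this holds for every shared penalty. These instances have $d=1$, $G\le3$ and affine losses.*

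Frozen penalties can therefore leave an error that no amount of data removes.

### 3.2 Learning the Penalties

Algorithm 1 uses one sample and one penalized maximization per round. It chooses groups with the bandit algorithm Exp3.P, following Soma et al. (2022). The new ingredient is line 4.

**Algorithm 1: Group DRO with learned penalties.** Set $\eta=\sqrt{G/T}$ and $\gamma_g=1/\epsilon_g$, and choose $\theta_1\in\Theta$. For $t=1,\dots,T$:

1. Let Exp3.P choose $g=g_t$, and draw $z_t\sim P_g$.
2. Compute $z_t'\in\arg\max_{z'}\{\ell(\theta_t,z')-\gamma_gc(z_t,z')\}$.
3. Give Exp3.P the reward $\ell_{\gamma_g}(\theta_t,z_t)+\gamma_g\epsilon_g$.
4. Update $\displaystyle\gamma_g\leftarrow\gamma_g\,\frac{1+\eta\,c(z_t,z_t')/\epsilon_g}{1+\eta}$.
5. Obtain $\theta_{t+1}$ by a projected subgradient step of size $T^{-1/2}$ on $\ell(\cdot,z_t')$.

Return $\bar\theta=T^{-1}\sum_t\theta_t$. For a group with $\epsilon_g=0$, take $z'_t=z_t$, use the reward $\ell(\theta_t,z_t)$, and skip line 4.

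Line 4 makes $\gamma_g\epsilon_g$ a moving average of the penalty that the adversary actually pays. It has the form of the Prod and Soft-Bayes updates (Cesa-Bianchi et al., 2007; Orseau et al., 2017). As with Soft-Bayes, its analysis needs no bound on the gradient, which here involves $c/\epsilon_g$.

**Theorem 3.2.** *For all radii and all $T\ge G$, Algorithm 1 satisfies*
$$\mathbb E\,U(\bar\theta)-U^*\le C\sqrt{G\log(2G)/T}.$$

### 3.3 Solving the Problem with Many Groups

Fix $\delta\le1/4$. The *estimate* of $R_g$ from a batch of samples is obtained by replacing $P_g$ with the empirical distribution of the batch. It is convex and $1$-Lipschitz in $\theta$. Lemma A.1 gives a constant $C_0$ such that, at a fixed $\theta$, a batch of size $C_0\delta^{-2}\log(1/p)$ has error below $\delta$ with probability at least $1-p$.

Estimating all $G$ risks at once costs a factor $\log G$. Median elimination avoids this factor when only a nearly worst group is wanted (Even-Dar et al., 2006), but an optimizer needs such a group at many models. We therefore store samples and reuse them through a test that reveals little about them.

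For a procedure with $s\ge2$ rounds, set

$$p=\frac1{100s^2},\qquad p_k=p^{2^k},\qquad n_k=2^k\left\lceil C_0\delta^{-2}\log(1/p)\right\rceil .$$

Let $\bar k$ be the least $k\ge0$ with $p_k\le1/(sG)$. Each group owns independent *stored batches* of sizes $n_0,\dots,n_{\bar k}$. Every batch, here and below, is drawn only when it is first needed.

**Algorithm 2: $\mathrm{Screen}(\theta,v)$.** For each group $g$ that is not yet flagged:

1. Compute its estimates at $\theta$ from stored batches $0,1,\dots,\bar k$, in this order.
2. As soon as an estimate is at most $v$, stop and *clear* $g$ for this round.
3. If all estimates exceed $v$, *flag* $g$ permanently.

Groups well below the threshold are cleared cheaply. Algorithm 3 uses a random list of groups to place the threshold above almost all of them.

**Algorithm 3: Reusable search for the worst group.** On the $t$-th query $\theta_t$, let $\tilde r_{t,g}$ denote an estimate of $R_g(\theta_t)$ from a fresh batch of size $\tilde n=\lceil C_0\delta^{-2}\log(100sG^2)\rceil$.

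1. Draw a list $B_t$ of $\lceil\sqrt G\rceil$ independent uniform groups.
2. Run $\mathrm{Screen}(\theta_t,v_t)$ with $v_t=\max_{g\in B_t}\tilde r_{t,g}+2\delta$.
3. Answer with the group $g_t$ that maximizes $\tilde r_{t,g}$ among $B_t$ and the flagged groups, breaking ties by index.

**Theorem 3.3.** *Suppose each of $s$ queries is a function of the earlier answers and of randomness independent of Algorithm 3. With probability at least $0.97$,*
$$R_{g_t}(\theta_t)\ge U(\theta_t)-4\delta\quad\text{for all }t\le s.$$
*The expected number of samples is $O\big(\delta^{-2}[\,G\log s+s^2\sqrt G\log(sG)\,]\big)$.*

The difficulty, familiar from adaptive data analysis (Dwork et al., 2015), is that the queries depend on the stored samples. Moreover, when $G\gg s^2$, many groups can have misleading samples. We show by a leave-one-out count that the queries are unlikely to make such a group the worst one. The count is in the spirit of the sampling lemma of Gärtner and Welzl (2001).

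Subgradient descent needs $O(\delta^{-2})$ queries, so Theorem 3.3 replaces $\log G$ by $\log(1/\delta)$. To obtain $\log d$, we adapt the constraint-sampling method of Clarkson (1995). We tighten the sampled constraints, so that few groups come close to the screening threshold.

**Algorithm 4: Screening in low dimension.** Set $s=d+1$. Let $\tilde R_g$ be the estimate of $R_g$ from a separate batch of size $n^*=\lceil C_0\delta^{-2}(d+\log(100G^2))\rceil$. On points $x=(u,\theta)\in[0,2]\times\Theta$, define the constraints

$$\mathcal C_g:\ \tilde R_g(\theta)\le u,\qquad\mathcal C_g^+:\ \tilde R_g(\theta)+4\delta\le u.$$

The *solution* of a set of constraints is its lexicographically smallest feasible point.

1. Draw a list $B$ of $b=\lceil\sqrt G\,(s\log(2G+1)+\log(100G))\rceil$ independent uniform groups.
2. For $t=1,\dots,s+1$, let $x_t=(u_t,\theta_t)$ be the solution of $\{\mathcal C_g^+:g\in B\}\cup\{\mathcal C_g:g\text{ flagged}\}$. If $t\le s$, run $\mathrm{Screen}(\theta_t,u_t-2\delta)$.
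3. Return $\theta_{s+1}$.

**Theorem 3.4.** *With probability at least $0.96$, Algorithm 4 returns a model with $U\le U^*+6\delta$. The expected number of samples is $O\big(\delta^{-2}[\,G\log s+s^2\sqrt G\log^2(sG)\,]\big)$.*

## 4 Sample Complexity

Together, these algorithms are optimal in every regime.

**Theorem 4.1.** *There are universal constants $c_1,c_2>0$ such that, for all $G,d\ge1$, all $0<\delta\le1/512$ and all radii $\epsilon\in[0,\infty)^G$,*

$$c_1\,\frac{G\log(1+\min\{G,d,1/\delta\})}{\delta^2}\ \le\ N_\epsilon(G,d,\delta)\ \le\ c_2\,\frac{G\log(1+\min\{G,d,1/\delta\})}{\delta^2}.$$

At radius zero, the comparison with earlier bounds is as follows.

| Regime | Earlier lower bound | Earlier upper bound | Theorem 4.1 |
|---|---|---|---|
| $d,\,1/\delta\ge G$ | $G/\delta^2$ | $G\log G/\delta^2$ | $G\log G/\delta^2$ |
| $G,\,d\ge1/\delta$ | $G/\delta^2$ | $G\log G/\delta^2$ | $G\log(1/\delta)/\delta^2$ |
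| $G,\,1/\delta\ge d$ | $G/\delta^2$ | $G\log G/\delta^2$ | $G\log(1+d)/\delta^2$ |

In particular, at any fixed accuracy the sample complexity is linear in $G$, uniformly in the dimension. This requires adaptive sampling.

**Proposition 4.1.** *If the number of samples from each group is fixed in advance, then $\Omega(G\log G/\delta^2)$ samples are necessary, even for $d=1$ and zero radii.*

## 5 Discussion

The failure in Theorem 3.1 has a simple cause. Objective (2) drops the terms $\gamma_g\epsilon_g$ from (1). For one group this changes the objective by a constant. Inside a maximum, it changes which group appears to be the worst. Algorithm 1 restores these terms in line 3 and learns them in line 4.

The logarithm in Theorem 4.1 reflects the number of groups that can matter to the solution. At most $d+1$ groups determine the optimum, and subgradient descent consults only $O(\delta^{-2})$. The learner must avoid overlooking these groups, but it can tolerate errors on the others.

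The results have three limits. The sample bounds assume convexity in $\theta$, although Theorems 3.1(a) and 3.3 do not use it. We count samples and take the inner maximizations to be exact, which can be computationally hard for small penalties. Finally, Theorem 4.1 concerns constant success probability and the worst case over losses and costs. A particular instance with large radii can be much easier.

## 6 Conclusion

Placing a Wasserstein ball around every group leaves the worst-case sample complexity of convex Group DRO unchanged up to constants. We determined this common complexity for all $G$, $d$ and small $\delta$. Solving the fixed-penalty relaxation does not attain it, because that relaxation can lose a factor of two under any tuning.

# Appendix

## A Analysis

### A.1 Preliminaries

We use three standard results.

**Online gradient descent** (Zinkevich, 2003). For any convex $1$-Lipschitz functions $f_1,\dots,f_T$ on $\Theta$, projected steps of size $T^{-1/2}$ along subgradients of norm at most $1$ give $\sum_t(f_t(\theta_t)-f_t(\theta^*))\le\sqrt T$.

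**Exp3.P** (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Chapter 3). For rewards $y_{t,g}\in[0,2]$ that may depend on the earlier choices, Exp3.P with its standard tuning satisfies

$$\mathbb E\Big[\max_g\sum_ty_{t,g}-\sum_ty_{t,g_t}\Big]\le C\sqrt{TG\log(2G)}.$$

**Bracketing** (van der Vaart and Wellner, 1996, Theorem 2.14.2). Let $\mathcal F$ be a class of $[0,1]$-valued functions with $L^2(P)$ bracketing numbers $N_{[\,]}(u)$, and let $\hat P$ be the empirical distribution of $n$ samples. Then

$$\mathbb E\sup_{f\in\mathcal F}|\hat Pf-Pf|\le\frac C{\sqrt n}\int_0^1\sqrt{1+\log N_{[\,]}(u)}\,du .$$

### A.2 Properties of the Robust Risk

**Lemma A.1.** *There is a universal $C_0\ge1$ with the following property. Let $p\le1/2$, and let $\hat R_g$ be the estimate from $n$ samples.*

*(a) If $n\ge C_0\delta^{-2}\log(1/p)$, then $\Pr(|\hat R_g(\theta)-R_g(\theta)|\ge\delta)\le p$ for each $\theta$.*

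*(b) If $n\ge C_0\delta^{-2}(d+\log(1/p))$, then $\Pr(\sup_\theta|\hat R_g(\theta)-R_g(\theta)|\ge\delta)\le p$.*

*Proof.* Applying (1) to $P_g$ and to $\hat P_g$ gives

$$|\hat R_g(\theta)-R_g(\theta)|\le\sup_{\gamma\ge0}|(\hat P_g-P_g)\ell_\gamma(\theta,\cdot)|.$$

Fix $\theta$ and $u\in(0,1]$. Split $[0,\infty)$ into at most $1+u^{-2}$ intervals on each of which the monotone function $F_g(\theta,\cdot)$ varies by at most $u^2$. On each interval, the pointwise infimum and supremum of $\ell_\gamma(\theta,\cdot)$ form a bracket. By monotone convergence its $L^1$ width is at most $u^2$, so its $L^2$ width is at most $u$. The expected supremum over $\gamma$ is therefore $O(n^{-1/2})$.

Each $\ell_\gamma$ is $1$-Lipschitz in $\theta$. Take a $u$-net of $\Theta$ with at most $(3/u)^d$ points, and widen the brackets at each net point by $u$ on both sides. This covers the class indexed by $(\theta,\gamma)$ with $(3/u)^d(1+u^{-2})$ brackets of width $3u$. The expected supremum over $(\theta,\gamma)$ is therefore $O(\sqrt{d/n})$.

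Changing one sample changes either supremum by at most $1/n$. McDiarmid's inequality gives both claims. ∎

*Proof of Theorem 3.1.* (a) Let $\gamma_g^*$ attain (1) at $\theta^*$. Both terms in (1) are nonnegative, so $\gamma_g^*\le U^*/\epsilon_g$ and $F_g(\theta^*,\gamma_g^*)\le U^*$. If $\gamma_g\ge U^*/\epsilon_g$ for all $g$, monotonicity shows that the value of (2) is at most $U^*$. By (1), each solution $\theta$ then satisfies

$$U(\theta)\le U^*+\max_g\gamma_g\epsilon_g .$$

Take $\gamma_g=U^*/\epsilon_g$ for the first claim and $\gamma_g=U^*/\epsilon_{\min}$ for the second.

(b) Let $H$ be large, $\Theta=[0,1]$ and $\mathcal Z=\{1,2,3\}$. Two groups, both of radius $1$, are point masses at $1$ and $2$. Moving between $2$ and $3$ costs $H$, and every other move costs $H^2$. Set

$$\ell(\theta,1)=1+\frac{1-\theta}H,\qquad\ell(\theta,2)=\theta,\qquad\ell(\theta,3)=H+\frac{1-\theta}H .$$

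Dividing the loss by $H+1$ gives Assumption 2.1 and does not affect the claim.

For point masses at $z_g$, the objective in (2) is $\max_{z'}\{\ell(\theta,z')-h(z')\}$, where $h(z')=\min_g\gamma_gc(z_g,z')\ge0$. Since $h(1)=0$, the term $z'=1$ dominates the term $z'=2$. The terms $z'=1,3$ are strictly decreasing in $\theta$. Hence $\theta=1$ is the only solution, whatever the penalties.

Moving mass $1/H$ from $2$ to $3$ shows that $U(1)\ge2-1/H$. On the other hand, the adversary gains at most the radius times the largest ratio of gain to cost. This gives $U(0)\le1+2/H$. Letting $H\to\infty$ proves the first claim.

For the second, add points $4$ and $5$ with $\ell(\theta,4)=\theta$ and $\ell(\theta,5)=H\theta$. Moving between them costs $H$, and all other new moves cost $H^2$. Add a third group at point $4$, with radius $\kappa$. Under a shared penalty, $h(5)=h(3)$. The terms $z'=4,5$ are thus dominated by the terms $z'=1,3$, and $\theta=1$ is still the only solution. Now $U(1)\ge1+\kappa(1-1/H)$, while $U(0)\le1+2/H$ for large $H$. ∎

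### A.3 Analysis of the Learned Penalties

Let $\gamma_{t,g}$ be the penalty at the start of round $t$. Put $\lambda_{t,g}=\gamma_{t,g}\epsilon_g$ and $a_t=c(z_t,z_t')/\epsilon_{g_t}$. Let $I_g$ be the set of rounds in which $g$ is chosen.

**Lemma A.2.** *Let $\epsilon_g>0$. Then $0<\lambda_{t,g}\le1$ for all $t$, and for every $\mu\ge0$,*

$$\sum_{t\in I_g}\lambda_{t,g}(1-a_t)\le1+\frac1\eta,\qquad\sum_{t\in I_g}\min\{1,\mu a_t\}\le(\mu+\eta)|I_g|.\tag{3}$$

*Proof.* Let $t\in I_g$. Comparing $z_t'$ with $z_t$ in line 2 gives $\lambda_{t,g}a_t\le1$. Hence $\lambda_{t+1,g}\le(\lambda_{t,g}+\eta)/(1+\eta)$, and the first claim follows by induction from $\lambda_{1,g}=1$.

Line 4 gives $\lambda_{t,g}(1-a_t)=(1+1/\eta)(\lambda_{t,g}-\lambda_{t+1,g})$. The first sum in (3) therefore telescopes to at most $1+1/\eta$.

Taking logarithms in line 4 and using $\lambda_{T+1,g}\le\lambda_{1,g}$, we obtain

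$$\sum_{t\in I_g}\log(1+\eta a_t)\le|I_g|\log(1+\eta)\le\eta|I_g|.$$

It remains to check that $\min\{1,\mu a\}\le(1+\mu/\eta)\log(1+\eta a)$ for $a\ge0$ and $\mu>0$. The right side is concave and increasing in $a$, and it vanishes at $0$. At $a=1/\mu$ it is at least $1$, because $\log(1+x)\ge x/(1+x)$. The inequality follows. ∎

*Proof of Theorem 3.2.* For groups of radius zero, read $\ell_\gamma$ as $\ell$ and set $\lambda$, $\mu$ and $a$ to zero below.

Imagine that each round draws a sample $z_{t,g}$ from every group, and that only $z_t=z_{t,g_t}$ is observed. Define

$$y_{t,g}=\ell_{\gamma_{t,g}}(\theta_t,z_{t,g})+\lambda_{t,g}\in[0,2].$$

By (1), the conditional mean of $y_{t,g}$ given the past is at least $R_g(\theta_t)$. By Azuma's inequality, the largest of the $G$ centered sums has expected absolute value $O(\sqrt{T\log(2G)})$. Convexity and the Exp3.P bound then give

$$T\,\mathbb E\,U(\bar\theta)\le\mathbb E\max_g\sum_tR_g(\theta_t)\le\mathbb E\sum_ty_{t,g_t}+C\sqrt{TG\log(2G)}.\tag{4}$$

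We have $y_{t,g_t}=\ell(\theta_t,z_t')+\lambda_{t,g_t}(1-a_t)$. The gradient descent bound and the first part of (3) give

$$\sum_ty_{t,g_t}\le\sum_t\ell(\theta^*,z_t')+\sqrt T+G(1+1/\eta).\tag{5}$$

Let $\gamma_g^*$ attain (1) at $\theta^*$, and put $\mu_g=\gamma_g^*\epsilon_g$. For $t\in I_g$, the definition of $\ell_\gamma$ and the range of the loss imply

$$\ell(\theta^*,z_t')\le\ell_{\gamma_g^*}(\theta^*,z_t)+\min\{1,\mu_ga_t\}.$$

By the second part of (3),

$$\sum_t\ell(\theta^*,z_t')\le\sum_t\big[\ell_{\gamma^*_{g_t}}(\theta^*,z_t)+\mu_{g_t}\big]+\eta T.\tag{6}$$

Given the past and $g_t$, the bracket has mean $R_{g_t}(\theta^*)\le U^*$. Combine (4)–(6), and use $\eta=\sqrt{G/T}$ and $G\le\sqrt{GT}$. ∎

### A.4 Analysis of Screening

Let $\omega$ collect all randomness other than the stored batches. We regard every batch that might be requested as drawn in advance, and charge only for those that are read. Consider any procedure with $s$ calls $\mathrm{Screen}(\theta_t,v_t)$, in which $(\theta_t,v_t)$ is a function of $\omega$ and the earlier flags.

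The *ghost run for $g$* uses the same randomness, but clears $g$ in every round without reading its stored batches. Denote its calls by $(\theta_t^g,v_t^g)$. They are functions of $\omega$ and the stored batches of the other groups. If $g$ is unflagged at the start of round $t$ of the real run, then $(\theta_t,v_t)=(\theta_t^g,v_t^g)$.

Call $g$ *close* if $R_g(\theta_t)>v_t-\delta$ in some round, and let $J$ be the number of close groups. Call $g$ *missed in round $t$* if it is cleared in that round although $R_g(\theta_t)\ge v_t+\delta$.

**Lemma A.3.** *(a) In expectation, at most $2Gn_0+2n_{\bar k}\mathbb EJ$ stored samples are read, and at most $\mathbb EJ+1$ groups are flagged.*

*(b) If an event $A$ is determined by $\omega$ and the stored batches of groups other than $g$, then*
$$\Pr(A\text{ holds and }g\text{ is missed in round }t)\le2p\Pr(A).$$

*Proof.* Let $E_{g,t,k}$ be the event that stored batch $k$ of group $g$ has error at least $\delta$ at $\theta_t^g$. Conditionally on $\omega$ and the other groups' batches, it has probability at most $p_k$, by Lemma A.1(a).

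A miss of $g$ in round $t$ implies $E_{g,t,k}$ for some $k$. Since $\sum_kp_k\le2p$, this proves (b).

Suppose $g$ is not close, and that in some round $t$ its batch $k$ is read and gives an estimate above $v_t$. Then $E_{g,t,k}$ occurs. This situation therefore has probability at most $sp_k$. The expected number of samples read from $g$, on the event that it is not close, is at most

$$n_0+\sum_{k\ge0}sp_k\,2^{k+1}n_0\le2n_0 .$$

The probability that $g$ is flagged without being close is at most $sp_{\bar k}\le1/G$. Finally, a close group has at most $2n_{\bar k}$ stored samples. Summing over groups proves (a). ∎

The definitions give $n_0=O(\delta^{-2}\log s)$ and $n_{\bar k}=O(\delta^{-2}\log(sG))$.

*Proof of Theorem 3.3.* Let $\mathcal E$ be the event that all $sG$ fresh estimates $\tilde r_{t,g}$ have error below $\delta$. The query $\theta_t$ is independent of the fresh batches of round $t$, so $\Pr(\mathcal E^c)\le1/(100G)$.

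**(i) Cost.** On $\mathcal E$, the inequality $R_g(\theta_t)>v_t-\delta$ implies $R_g(\theta_t)>\max_{j\in B_t}R_j(\theta_t)$. The list $B_t$ is independent of $\theta_t$. By exchangeability, the expected number of groups satisfying the last inequality is at most $G/(\lceil\sqrt G\rceil+1)\le\sqrt G$. Hence $\mathbb EJ\le s\sqrt G+1$. The expected number of fresh samples is at most $s\tilde n(\lceil\sqrt G\rceil+\mathbb EJ+1)$. Adding the stored samples from Lemma A.3(a) gives the stated cost.

**(ii) The worst group is rarely missed.** Let $w(\theta)$ be the group of smallest index that attains $U(\theta)$. We claim that

$$g\notin\{g_1,\dots,g_{t-1}\}\quad\Longrightarrow\quad\theta_t^g=\theta_t.\tag{7}$$

Argue by induction on the round. As long as the real and ghost runs have had the same queries, they have the same thresholds, the same fresh estimates and the same flags on all groups other than $g$. In line 3, the ghost candidate set is then the real one, possibly with $g$ removed. If the real answer is not $g$, both runs give the same answer and receive the same next query. This proves (7).

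By (7), a group $g$ with $w(\theta_t^g)=g$ is either one of the $t-1$ earlier answers or equals $w(\theta_t)$. So there are always at most $t$ such groups. A group missed in round $t$ is unflagged, and therefore has $\theta_t^g=\theta_t$. Lemma A.3(b) now gives

$$\begin{aligned}\Pr\big(w(\theta_t)\text{ is missed in round }t\big)&=\sum_g\Pr\big(w(\theta_t^g)=g,\ g\text{ is missed in round }t\big)\\&\le2p\sum_g\Pr\big(w(\theta_t^g)=g\big)\le2pt.\end{aligned}$$

The sum over $t\le s$ is at most $2ps^2=0.02$.

**(iii) Accuracy.** Suppose $\mathcal E$ holds and $w=w(\theta_t)$ is not missed in round $t$. If $w$ has been flagged, it is a candidate in line 3, and $R_{g_t}(\theta_t)\ge R_w(\theta_t)-2\delta$. Otherwise $w$ was cleared, so

$$R_w(\theta_t)<v_t+\delta\le\tilde r_{t,g_t}+3\delta\le R_{g_t}(\theta_t)+4\delta .\qquad∎$$

*Proof of Theorem 3.4.* Every set of constraints has a *basis*, that is, a subset of at most $s=d+1$ constraints with the same solution. Indeed, the points of $[0,2]\times\Theta$ that are lexicographically smaller than the solution form a convex set, which contains no feasible point. By Helly's theorem in $\mathbb R^{d+1}$, this set and at most $d+1$ of the constraints already have empty intersection.

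**(i) Two good events.** By Lemma A.1(b), with probability at least $1-1/(100G)$, every $\tilde R_g$ is uniformly within $\delta$ of $R_g$.

Now condition on the functions $\tilde R_g$. There are at most $(2G+1)^s$ possible bases, and hence at most that many possible solutions. Suppose one of these solutions violates $\mathcal C_g^+$ for more than $\sqrt G$ groups. The list $B$ avoids all of those groups with probability at most $e^{-b/\sqrt G}$. So, with probability at least $1-1/(100G)$, every possible solution that satisfies $\{\mathcal C_g^+:g\in B\}$ violates $\mathcal C_g^+$ for at most $\sqrt G$ groups.

**(ii) Cost.** Assume both events. The threshold in round $t$ is $v_t=u_t-2\delta$. If $R_g(\theta_t)>v_t-\delta$, then $\tilde R_g(\theta_t)+4\delta>u_t$, so $x_t$ violates $\mathcal C_g^+$. Thus $J\le s\sqrt G$ on these events, and $\mathbb EJ\le s\sqrt G+1$ overall. The functions $\tilde R_g$ are needed only for groups in $B$ and flagged groups, at expected cost at most $n^*(b+\mathbb EJ+1)$. Lemma A.3(a) gives the stated total.

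**(iii) Accuracy.** Let $x^\circ=(u^\circ,\theta^\circ)$ be the solution of all the constraints $\mathcal C_g$ together with $\{\mathcal C_g^+:g\in B\}$. Fix a basis $\mathcal B$ of this set as a function of $\omega$. On the first good event, $u^\circ\le U^*+5\delta$, and so $U(\theta^\circ)\le U^*+6\delta$.

Apply Lemma A.3(b) with $A=\{\mathcal C_g\in\mathcal B\}$, and sum over $g$ and $t$. Except with probability $2ps^2=0.02$, no group with $\mathcal C_g\in\mathcal B$ is ever missed. Assume this as well.

The points $x_t$ are lexicographically nondecreasing and never exceed $x^\circ$. If $x_t\ne x^\circ$, then $x_t$ violates a constraint in $\mathcal B$. That constraint must be $\mathcal C_g$ for an unflagged group $g$. For $t\le s$ we then have $R_g(\theta_t)>u_t-\delta=v_t+\delta$, so $g$ is flagged in round $t$. If this happens in all $s$ rounds, every constraint of $\mathcal B$ is imposed afterwards. In either case $x_{s+1}=x^\circ$. ∎

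### A.5 Lower Bounds

In this subsection all radii are zero and $\delta\le1/256$. The first lemma is the bound of Soma et al. (2022), which we need in a constant-probability form.

**Lemma A.4.** $N_0(G,1,\delta)=\Omega(G/\delta^2)$.

*Proof.* Let $\Delta=4\delta$, $\Theta=[0,1]$, $z\in\{0,1\}$ and $\ell(\theta,z)=\frac12+\theta(z-\frac12)$. In the null instance all groups have mean $\frac12-\Delta$. In alternative $g$, group $g$ has mean $\frac12+\Delta$ instead. Success requires $\hat\theta\ge3/4$ under the null and $\hat\theta\le1/4$ under an alternative. The corresponding laws of the transcript are therefore at total variation distance at least $1/3$.

The KL and $\chi^2$ divergences between the two Bernoulli laws are at most $22\Delta^2$. Some group is sampled at most $N/G$ times in expectation under the null. For its alternative, the chain rule and Pinsker's inequality give $2/9\le22\Delta^2N/G$. ∎

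*Proof of Proposition 4.1.* Use the same instances. At least $G/2$ groups receive at most $2N/G$ samples each. Mix their alternatives uniformly. The likelihood ratios of different groups are independent under the null, so the $\chi^2$ divergence of the mixture from the null is at most $(2/G)\exp(44\Delta^2N/G)$. Total variation at least $1/3$ forces this to be at least $4/9$. This proves the claim for large $G$, and Lemma A.4 covers bounded $G$. ∎

The next lemma hides many slightly harder groups and forces the learner to protect all of them. A similar mechanism underlies the finite-class bounds of Blum et al. (2017) and Haghtalab et al. (2022). Here it must fit in a set of unit diameter.

**Lemma A.5.** $N_0(G,d,\delta)=\Omega\big(G\delta^{-2}\log(1+\min\{G,d,1/\delta\})\big)$.

*Proof.* Put $\Delta=64\delta\le1/4$, $m=\min\{G,d,\lfloor\Delta^{-2}\rfloor\}$ and $r=m/320$. Then $\min\{G,d,1/\delta\}\le64(m+1)$. If $r<64$, Lemma A.4 suffices. So assume $r\ge64$, and let $\nu=10^{-4}\Delta^{-2}\log r$. It is enough to show that $G\nu/8$ samples do not suffice.

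**(i) The instance.** Divide the groups into $m$ nonempty blocks of size at most $2G/m$, and let $j(g)$ be the block of $g$. Take $\Theta=[0,\Delta]^m$, which has diameter at most $1$. Write $\langle\theta\rangle$ for the average of the coordinates. For $z=(j,y)$ with $y\in\{0,1\}$, let

$$\ell(\theta,z)=\tfrac14\big(1+y-\theta_j+2\langle\theta\rangle\big).$$

This loss satisfies Assumption 2.1. Draw independent $\xi_g\sim\mathrm{Bernoulli}(r/G)$, and call $g$ *hard* if $\xi_g=1$. Group $g$ has $j=j(g)$ and $y\sim\mathrm{Bernoulli}(\frac12+\Delta\xi_g)$. Then

$$V(\theta):=4U(\theta)-\tfrac32=\max_g\big(\Delta\xi_g-\theta_{j(g)}\big)+2\langle\theta\rangle .$$

**(ii) What success requires.** By Markov's inequality, with probability at least $0.9$ there are at most $m/32$ hard groups. Assume this. Setting $\theta_j=\Delta$ on their blocks and $0$ elsewhere gives $V\le\Delta/16$. A successful output therefore has $V(\hat\theta)\le\Delta/16+4\delta=\Delta/8$.

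Call $g$ *protected* if $\hat\theta_{j(g)}\ge7\Delta/8$. For a successful output, every hard group is protected. Also $V(\theta)\ge\langle\theta\rangle$ for all $\theta$, so $\langle\hat\theta\rangle\le\Delta/8$. The protected groups thus fill at most $m/7$ blocks and number at most $2G/7$.

**(iii) Most groups remain plausibly hard.** Let $\Lambda_g(n)$ be the likelihood ratio of $\xi_g=1$ against $\xi_g=0$ for the first $n$ samples in the stream of group $g$. Under either value of $\xi_g$, the increments of $\log\Lambda_g$ are independent, with mean at least $-3\Delta^2$ and variance at most $9\Delta^2$. Since $3\Delta^2\nu\le\frac14\log r$, Kolmogorov's maximal inequality gives

$$\Pr\Big(\min_{n\le\nu}\Lambda_g(n)<r^{-1/2}\Big)\le\frac{9\Delta^2\nu}{(\frac14\log r)^2}\le\frac1{80}.$$

With probability at least $0.9$, this event occurs for at most $G/8$ groups. Let $N_g$ be the number of samples taken from $g$. At most $G/8$ groups have $N_g>\nu$. So, with probability at least $0.9$, all but $G/4$ groups have $\Lambda_g(N_g)\ge r^{-1/2}$.

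**(iv) Some hard group is left unprotected.** Condition on the transcript, including the learner's internal randomness. The likelihood factors over groups, even under adaptive sampling. Hence the $\xi_g$ are conditionally independent, with odds of being hard at least $(r/G)\Lambda_g(N_g)$.

Let $\mathcal A$ be the event that at least $G/4$ unprotected groups have $\Lambda_g(N_g)\ge r^{-1/2}$. It is determined by the transcript. On $\mathcal A$, the conditional probability that every hard group is protected is at most

$$(1+\sqrt r/G)^{-G/4}\le e^{-\sqrt r/8}\le e^{-1}.$$

Outside the two exceptional events in (ii) and (iii), success implies that every hard group is protected. It also implies $\mathcal A$, since $1-\frac27-\frac14\ge\frac14$. The success probability, averaged over $\xi$, is therefore at most $0.2+e^{-1}<2/3$. ∎

### A.6 Proof of Theorem 4.1

**Lower bound.** The instances above have finite $\mathcal Z$. Given any radii, equip them with the cost $c(z,z')=M\,\mathbf 1\{z\ne z'\}$, where $M=1+\epsilon_{\max}/\delta$. The adversary can then move mass at most $\delta$, so each robust risk exceeds the ordinary risk by between $0$ and $\delta$. A $\delta$-optimal model for the robust problem is thus $2\delta$-optimal at radius zero. Apply Lemma A.5 with accuracy $2\delta$.

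**Upper bound.** It suffices to reach accuracy $7\delta$ and then rescale $\delta$. Let

$$s=\min\{d+1,\lceil\delta^{-2}\rceil\},\qquad L=\log(1+\min\{G,d,1/\delta\}).$$

If $G<s^5$, then $\log(2G)=O(L)$. Theorem 3.2 and Markov's inequality give the result.

If $G\ge s^5$, then $\log s=O(L)$ and $s^2\sqrt G\log^2(sG)=O(G)$. The expected costs in Theorems 3.3 and 3.4 are then $O(GL/\delta^2)$. When $s=d+1$, use Algorithm 4.

When $s=\lceil\delta^{-2}\rceil$, run $s$ steps of online gradient descent as follows. At $\theta_t$, obtain $g_t$ from Algorithm 3. Let $f_t$ be the estimate of $R_{g_t}$ from a further fresh batch of size $\tilde n$, and take a step on $f_t$. These batches can be read from an independent table indexed by $(t,g)$, so Theorem 3.3 applies. They add $s\tilde n=O(G/\delta^2)$ samples.

With probability at least $0.95$, the conclusion of Theorem 3.3 holds and every $f_t$ is within $\delta$ of $R_{g_t}$ at both $\theta_t$ and $\theta^*$. The average iterate then satisfies

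$$U(\bar\theta)\le\frac1s\sum_tU(\theta_t)\le\frac1s\sum_tf_t(\theta_t)+5\delta\le\frac1s\sum_tf_t(\theta^*)+6\delta\le U^*+7\delta .$$

In both cases with $G\ge s^5$, stop the algorithm once it has used ten times the bound on its expected cost. By Markov's inequality this lowers the success probability by at most $0.1$, which leaves it above $2/3$. ∎
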